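# The Self-Similarity and Fractional Dimension of Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** At infinite blocklength, the rows selected by a polar code for a binary-input memoryless channel $W$ with $0<I(W)<1$ form a subset $\mathcal G$ of the unit interval. Geiger showed that $\mathcal G$ has Hausdorff dimension one and, for symmetric $W$, is nested between the magnifications of its two halves. We study a stronger property: that magnified pieces of $\mathcal G$ converge in measure to $\mathcal G$. Among channels with a finite output alphabet, this holds exactly for erasure channels. It also holds for binary-input Gaussian channels, whose sets are limits of magnified pieces of $\mathcal G$ for every non-erasure $W$. The set $\mathcal G$ determines $W$ up to equivalence, and for some non-erasure channels a piece of $\mathcal G$ is an exact copy of the whole. Finally, we study the indices that do not polarize. The infimum and the maximum of their Hausdorff dimension over all channels equal those of $1-1/\mu$, where $\mu$ is the exponent governing the fraction of unpolarized channels. With published bounds on $\mu$, this dimension lies between $0.718$ and $0.788$.

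**Index Terms.** Polar codes, fractals, self-similarity, Hausdorff dimension, scaling exponent

## I. Introduction

A polar code of length $2^n$ is spanned by rows of the $n$-th Kronecker power of $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$. Each row corresponds to a word $u\in\{0,1\}^n$ and to a synthetic channel $W^u$, and the code keeps the rows whose channels are nearly perfect [2]. Geiger [1] let $n\to\infty$ and read the resulting sequences as binary expansions. This gives sets $\mathcal G,\mathcal B\subset[0,1]$ of good and bad channels. He proved that they have Lebesgue measures $I(W)$ and $1-I(W)$, hence Hausdorff dimension one. He also proved that $\mathcal G$ is *quasi self-similar* [1, Prop. 7]: each dyadic piece is contained in its magnified right half and, if $W$ is symmetric, contains its magnified left half.

These results leave open how fractal $\mathcal G$ is. The inclusions compare sets of different measure, so they do not show that any piece resembles the whole. The partial orders of [3], [4] likewise give inclusions. Moreover, every set of positive measure has dimension one. Non-integer exponents do appear in finite-length scaling [5]–[8], but we know of no earlier work identifying them with a Hausdorff dimension.

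For channels with $0<I(W)<1$, symmetric or not, we prove the following.

- If $W$ has a finite output alphabet, then $\mathcal G$ is a limit in measure of magnifications of its own small pieces if and only if $W$ is an erasure channel (Corollary 1).
- For every non-erasure $W$, the set of every Gaussian channel is such a limit (Proposition 2).
- The set $\mathcal G$ determines $W$ up to equivalence (Proposition 1), and it can contain an exact copy of itself even if $W$ is not an erasure channel (Proposition 4).
- The set $[0,1]\setminus(\mathcal G\cup\mathcal B)$ has non-integer Hausdorff dimension. The extremes of this dimension over all channels are given exactly by finite-length exponents (Proposition 5 and Corollary 2).

We keep the basic notation of [1]. For $b\in\Omega:=\{0,1\}^\infty$, let $b^n:=b_1\cdots b_n$ and $f(b):=\sum_n b_n2^{-n}$. A word $u$ of length $|u|$ defines the dyadic interval $J_u:=\{f(ub):b\in\Omega\}$. The words $0^n$ and $1^n$ are runs of zeros and ones. Lebesgue measure is $\lambda$ and Hausdorff dimension is $\dim$.

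The *magnification* of $A\subset[0,1]$ on $J=[\alpha,\alpha+\beta]\subset[0,1]$, where $\beta>0$, is
$$A_J:=\{x\in[0,1]:\alpha+\beta x\in A\},$$
and $A_u:=A_{J_u}$. We write $A\doteq A'$ if $\lambda(A\triangle A')=0$, and $A_n\to A$ if $\lambda(A_n\triangle A)\to0$.

## II. Preliminaries for Polar Codes

The facts in this section are standard; see [2] and [9, Ch. 4]. Let $W$ have a uniform binary input $X$ and output $Y$, and put
$$D:=|\Pr(X=0\mid Y)-\Pr(X=1\mid Y)|.$$
Let $D_1,D_2$ be independent copies of $D$. By Bayes' rule, the corresponding variable of the worse channel $W^0$ is $D_1D_2$. That of the better channel $W^1$ is
$$\frac{|D_1\pm D_2|}{1\pm D_1D_2}\quad\text{with conditional probability}\quad\frac{1\pm D_1D_2}{2}.\tag{1}$$
For a word $u$, the channel $W^u$ is obtained by applying the letters from left to right.

We call two channels *equivalent*, and identify them, if they have the same law of $D$. Every law on $[0,1]$ is realized by a symmetric channel, so the two-sided inclusion of [1] in fact needs no symmetry. The set $\mathcal W$ of all channels is convex, and it is compact and metrizable under weak convergence. Both transforms are continuous on $\mathcal W$. The moments $m_k(W):=\mathbb E D^{2k}$, the Bhattacharyya parameter $Z(W)=\mathbb E\sqrt{1-D^2}$ and the mutual information $I(W)$ are continuous and affine.

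With $c_k:=1/(2k(2k-1)\ln2)$, so that $\sum_k c_k=1$, we have
$$I=\sum_{k\ge1}c_km_k,\qquad m_k(W^0)=m_k(W)^2,\qquad I(W^0)+I(W^1)=2I(W).\tag{2}$$
Furthermore, $1-Z\le I\le m_1\le1-Z^2$. With $z=Z(W)$,
$$Z(W^1)=z^2,\qquad z\le Z(W^0)\le2z-z^2,\qquad 1-Z(W^0)\le4(1-z)^2.\tag{3}$$
Let $\xi=\pm\operatorname{artanh}D$ with conditional probability $(1\pm D)/2$; this is half the log-likelihood ratio. The variable $D$ of $W^{1^n}$ is distributed as
$$\tanh|\xi_1+\dots+\xi_{2^n}|,\tag{4}$$
where the $\xi_i$ are independent copies of $\xi$.

A channel is *nontrivial* if $0<I(W)<1$. It is an *erasure channel*, written $\mathrm{BEC}(\epsilon)$, if $D\in\{0,1\}$ and $\Pr(D=0)=\epsilon$. Each of the properties "nontrivial", "erasure" and "non-erasure" passes from $W$ to all $W^u$. We have $\mathrm{BEC}(\epsilon)^u=\mathrm{BEC}(p_u(\epsilon))$, where $p_u$ is the corresponding composition of $g_0(z)=2z-z^2$ and $g_1(z)=z^2$. The binary-input Gaussian channel $\mathrm{AWGN}(s)$ with signal-to-noise ratio $s>0$ has $\xi\sim\mathcal N(s,s)$.

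**Definition 1** (The Good, the Bad and the Unpolarized Channels). As in [1], $x\in\mathcal G(W)$ if $I(W^{b^n})\to1$ for some $b\in f^{-1}(x)$, and $x\in\mathcal B(W)$ if $I(W^{b^n})\to0$ for some $b\in f^{-1}(x)$. Let
$$\mathcal U(W):=[0,1]\setminus(\mathcal G(W)\cup\mathcal B(W)).$$

Eventually constant sequences polarize, so $\mathcal U(W)$ contains no dyadic rational. The definition and the polarization theorem give
$$\mathcal G(W)_u\doteq\mathcal G(W^u),\quad\mathcal U(W)_u=\mathcal U(W^u),\quad\lambda(\mathcal G(W))=I(W),\quad\lambda(\mathcal U(W))=0.\tag{5}$$

## III. Properties of the Set $\mathcal G$

The following notion is a measure-theoretic version of Furstenberg's microsets [10].

**Definition 2** (Tangents and Self-Similarity). A set $A$ with $0<\lambda(A)<1$ is a *tangent* of $\mathcal G$ if $\mathcal G_{J_n}\to A$ for some intervals with $\lambda(J_n)\to0$. The set $\mathcal G$ is *asymptotically self-similar* if it is a tangent of itself. It is *exactly self-similar* if $\mathcal G_J\doteq\mathcal G$ for some interval $J\ne[0,1]$.

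The intervals need not be dyadic. For nontrivial channels, exact self-similarity implies asymptotic self-similarity by iteration. Our first result turns questions about these sets into questions about channels.

**Proposition 1.**

(a) *For channels in $\mathcal W$, $\mathcal G(W_n)\to\mathcal G(W)$ if and only if $W_n\to W$. In particular, $\mathcal G(W)\doteq\mathcal G(V)$ implies $W=V$.*

(b) *Let $W,V$ be nontrivial and $\mathcal G(W)_J\doteq\mathcal G(V)$. Then $J$ has dyadic endpoints and length $2^{-k}$ for an integer $k\ge0$, and $W^u=V^v$ for some words with $|u|=|v|+k$.*

*Proof:* See Appendix A.

Thus inequivalent channels have different sets. On small scales, however, all non-erasure channels share a family of tangents.

**Proposition 2.** *Let $W$ be nontrivial and let $u$ be any word.*

(a) *If $W$ is not an erasure channel, then for every $s>0$ there are words $v_n$ with $|v_n|\to\infty$ and*
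$$\mathcal G(W)_{uv_n}\to\mathcal G(\mathrm{AWGN}(s)).$$

(b) *If $W$ is an erasure channel, the same holds with limit $\mathcal G(\mathrm{BEC}(\epsilon))$, for every $\epsilon\in(0,1)$. In this case no $\mathcal G(V)$ with $V$ non-erasure is a tangent of $\mathcal G(W)$.*

*Proof:* See Appendix B.

Treating synthetic channels as Gaussian is a familiar design heuristic [11], and the central limit theorem readily produces some Gaussian limit. The main work in Proposition 2 is to obtain every $s$ from one fixed channel. In contrast, the other discrete channels never appear as limits.

**Proposition 3.** *Let $V$ be a non-erasure channel with a finite output alphabet. Then $\mathcal G(V)$ is not a tangent of $\mathcal G(W)$ for any $W\in\mathcal W$.*

*Proof:* See Appendix C.

Taking the limit channel to be $W$ itself in Propositions 2 and 3 gives our main statement on self-similarity.

**Corollary 1.** *Let $W$ be nontrivial with a finite output alphabet. Then $\mathcal G(W)$ is asymptotically self-similar if and only if $W$ is an erasure channel. Moreover, $\mathcal G(\mathrm{AWGN}(s))$ is asymptotically self-similar for every $s>0$.*

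**Example 1.** Let $W$ be a nontrivial binary symmetric channel or Z-channel. Every interval contains pieces of $\mathcal G(W)$ that approximate any given Gaussian set arbitrarily well. Yet the magnifications of all sufficiently small pieces stay a fixed distance away from $\mathcal G(W)$.

**Example 2.** The number $\epsilon=(\sqrt5-1)/2$ is a fixed point of $p_{10}$ [1, Example 4]. Hence $\mathcal G(\mathrm{BEC}(\epsilon))$ is exactly self-similar with $J=[1/2,3/4]$. Conversely, by Proposition 1(b), exact self-similarity for $\mathrm{BEC}(\epsilon)$ with $\epsilon\in(0,1)$ forces $p_u(\epsilon)=p_v(\epsilon)$ with $|u|>|v|$. The polynomial $p_u-p_v$ has integer coefficients and leading coefficient $\pm1$. So for rational $\epsilon\in(0,1)$ the set is asymptotically, but not exactly, self-similar.

Exact self-similarity is not confined to erasure channels.

**Proposition 4.** *For every word $u$ containing both letters there is a non-erasure channel $W$ with $W^u=W$, and hence $\mathcal G(W)_u\doteq\mathcal G(W)$.*

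*Proof:* See Appendix D.

By Corollary 1, such a channel needs an infinite output alphabet. Related fixed points have been studied numerically as multicritical points of spin glasses on hierarchical lattices [12].

## IV. Properties of the Set $\mathcal U$

By (5), $\mathcal U$ consists of the non-dyadic points at which the density of $\mathcal G$ along dyadic intervals tends neither to zero nor to one. It is thus a measure-theoretic boundary between good and bad channels. That it can be nonempty was noted in [1, Example 4].

For $0<\eta<1/2$, let
$$\mathcal K_\eta:=\{V:\eta\le Z(V)\le1-\eta\},\qquad M_n(W,\eta):=\#\{u\in\{0,1\}^n:W^u\in\mathcal K_\eta\}.$$
For a channel $W$ and a class $\mathcal C\subset\mathcal W$, define
$$\gamma(W):=\sup_\eta\limsup_{n\to\infty}\frac{\log_2M_n(W,\eta)}n,\qquad
\Gamma(\mathcal C):=\sup_\eta\limsup_{n\to\infty}\frac{\log_2\max_{W\in\mathcal C}M_n(W,\eta)}n.$$
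If we write $\gamma(W)=1-1/\mu$, then $\mu$ is the scaling exponent of the unpolarized fraction studied in [5]. We use an upper limit, so no scaling assumption is needed.

**Proposition 5.** *Let $\mathcal C\subset\mathcal W$ be closed and invariant under both transforms. Suppose that its set $\mathcal C^\circ$ of nontrivial members is nonempty.*

(a) *For every $W\in\mathcal C^\circ$, $\dim\mathcal U(W)\le\gamma(W)$.*

(b) $\displaystyle\inf_{W\in\mathcal C^\circ}\dim\mathcal U(W)=\inf_{W\in\mathcal C^\circ}\gamma(W)$.

(c) $\displaystyle\max_{W\in\mathcal C^\circ}\dim\mathcal U(W)=\max_{W\in\mathcal C^\circ}\gamma(W)=\Gamma(\mathcal C)$. *Both maxima are attained by a channel for which $\mathcal U$ has positive $\Gamma(\mathcal C)$-dimensional Hausdorff measure.*

*Proof:* See Appendix E.

The proposition applies to $\mathcal W$ and to the class of erasure channels. It links infinite and finite blocklengths, a question raised in [1, Sec. VI]. Part (c) also shows that a single channel attains the worst-case exponent, although $\Gamma$ allows a different channel for each blocklength.

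**Corollary 2.** *For every nontrivial $W$ and every interval $J\subset[0,1]$ of positive length,*
$$0.718\le\dim(\mathcal U(W)\cap J)\le0.788.$$
*If $W$ is an erasure channel, the upper bound can be replaced by $0.726$.*

*Proof:* See Appendix F.

The constants come from the finite-length estimates of [6], [7]. Any sharper universal bound on $\gamma$ transfers in the same way; see [5], [8] for refinements of those estimates.

## V. Discussion & Outlook

The inclusions of [1] hold for all channels, whereas self-similarity in the sense of Definition 2 distinguishes between them. Among nontrivial discrete channels with finitely many outputs, only erasure channels have it. A non-integer dimension, on the other hand, is present for every nontrivial channel, in the boundary between $\mathcal G$ and $\mathcal B$.

Several questions are not settled here. Proposition 5 identifies the two extremes of the dimension, but does not show that $\dim\mathcal U(W)=\gamma(W)$ for each individual channel. We have not classified the self-similar sets of channels with infinite output alphabets, nor shown that the fixed point in Proposition 4 is unique. We also do not know whether the set of an erasure channel can be a tangent for a non-erasure channel.

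## Appendix A: Proof of Proposition 1

*(a)* Let $\varphi_n^W$ be the step function equal to $I(W^u)$ on $J_u$, for $|u|=n$. By (5),
$$\|1_{\mathcal G(W)}-\varphi_n^W\|_1=2^{-n}\sum_{|u|=n}2I(W^u)(1-I(W^u))=:e_n(W).$$
Both $e_n(W)$ and $\varphi_n^W$ are continuous in $W$, and $e_n(W)\to0$ by polarization. If $W_j\to W$, then
$$\limsup_j\lambda(\mathcal G(W_j)\triangle\mathcal G(W))\le2e_n(W)$$
for every $n$. So $W\mapsto\mathcal G(W)$ is continuous.

Suppose that $\mathcal G(W)\doteq\mathcal G(V)$ but $W\ne V$. The moments $m_k$ determine the law of $D$, so there is a first index $r$ at which they differ, say $m_r(W)>m_r(V)$. The moments are non-increasing in $k$. Hence (2) and (5) give
$$0=I(W^{0^n})-I(V^{0^n})\ge c_r\,m_r(W)^{2^n}-m_r(V)^{2^n},$$
which is false for large $n$. The map is therefore injective modulo null sets. Since $\mathcal W$ is compact, it is a homeomorphism onto its image.

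*(b)* Call $x\in(0,1)$ a *jump* of a set if the set has left density one and right density zero at $x$. We claim that, for nontrivial $W$, the jumps of $\mathcal G(W)$ are exactly the dyadic rationals in $(0,1)$.

A dyadic rational is the midpoint of some $J_u$. It has $J_{u01^n}$ on its left and $J_{u10^n}$ on its right. Since $I(W^{u01^n})\to1$ and $I(W^{u10^n})\to0$, it is a jump.

Suppose that a non-dyadic point $x=f(b)$ is a jump. For infinitely many $n$ we have $b_{n+1}\ne b_{n+2}$, and then the relative position $t_n$ of $x$ in $J_{b^n}$ lies in $[1/4,3/4]$. Along a subsequence, $t_n\to t$ and $W^{b^n}\to W'$. The jump property and (a) give $\mathcal G(W')\doteq[0,t]$. Thus $W'$ is nontrivial while $I((W')^{00})=1$, a contradiction. This proves the claim.

Now let $J=[\alpha,\alpha+\beta]$. By the claim, $x\mapsto\alpha+\beta x$ maps the dyadic rationals in $(0,1)$ onto those in the interior of $J$. Taking differences shows that $\beta$ and $1/\beta$ lie in $\mathbb Z[1/2]$, and then so does $\alpha$. Hence $\beta=2^{-k}$. For a sufficiently long word $v$, the image of $J_v$ is therefore some $J_u$ with $|u|=|v|+k$. By (5) and (a), $W^u=V^v$. ∎

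We record a consequence. Let $L(W)$ be the set of limits of sequences $W^{u_n}$ with $|u_n|\to\infty$. It is closed and invariant under both transforms.

**Lemma 1.** *If $\mathcal G(V)$ is a tangent of $\mathcal G(W)$, then $V^u\in L(W)$ for some word $u$.*

*Proof:* Let $\mathcal G(W)_{J_n}\to\mathcal G(V)$. Choose $J_{u_n}\subset J_n$ of length at least $\lambda(J_n)/4$. Along a subsequence, the relative position of $J_{u_n}$ in $J_n$ converges to an interval $J$, and $W^{u_n}\to V'\in L(W)$. Translations and dilations act continuously on $L^1$, so $\mathcal G(V)_J\doteq\mathcal G(V')$.

The channel $V$ is nontrivial and $J$ contains a dyadic interval, so $0<\lambda(\mathcal G(V)_J)<1$. Thus $V'$ is nontrivial. Proposition 1(b) gives $V^u=(V')^v\in L(W)$. ∎

## Appendix B: Proof of Proposition 2

If $W$ is an erasure channel, then so is every member of $L(W)$. The last assertion of (b) thus follows from Lemma 1.

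For the remaining assertions, replace $W$ by $W^u$. Put $R_s:=\mathrm{AWGN}(s)$ in case (a) and $R_s:=\mathrm{BEC}(e^{-s})$ in case (b). By Proposition 1(a), it suffices to show that
$$T:=\{t\in\mathbb R:R_{2^{-t-r}}\in L(W)\text{ for all }r\in\mathbb Z\}$$
equals $\mathbb R$. This set is closed and invariant under integer shifts. Write $y(V):=-\log_2m_1(V)$, so that $y(V^0)=2y(V)$.

*Step 1: A criterion.* Let each $V_j$ be a member of $L(W)$ or a channel of the form $W^v$. Suppose that $y(V_j)\to\infty$ and $y(V_j)\to t$ modulo one. In case (a), suppose also that $m_2(V_j)/m_1(V_j)\to0$. We claim that $t\in T$.

Fix $s=2^{-t-r}$. There are integers $n_j\to\infty$ such that $N_j:=2^{n_j}$ satisfies $N_jm_1(V_j)\to s$. It suffices to show that $V_j^{1^{n_j}}\to R_s$. In case (b), the erasure probability is $(1-m_1(V_j))^{N_j}\to e^{-s}$.

In case (a), we have $N_jm_2(V_j)\to0$. For the channel $V_j$, put $\xi':=\xi$ if $D\le1/2$ and $\xi':=0$ otherwise. With absolute implied constants,
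$$\Pr(\xi\ne\xi')\le16m_2,\quad\mathbb E\xi'=m_1+O(m_2),\quad\mathbb E\xi'^2=m_1+O(m_2),\quad\mathbb E\xi'^4=O(m_2).$$
By Lyapunov's central limit theorem, the sum of $N_j$ copies of $\xi'$ converges in law to $\mathcal N(s,s)$. It differs from the sum in (4) with probability at most $16N_jm_2\to0$. The claim follows.

*Step 2: A recurrent point.* We have $0<m_1(W)<1$, and in case (a) also $m_2(W)<m_1(W)$. So Step 1 applies to a subsequence of $W^{0^j}$, and $T\ne\emptyset$.

As $s\to0$, the expansion $\tanh^2x=x^2-\frac23x^4+O(x^6)$ gives
$$m_1(\mathrm{AWGN}(s))=s-s^2+O(s^3),\qquad m_2(\mathrm{AWGN}(s))=O(s^2).$$
Also $m_1(\mathrm{BEC}(e^{-s}))=s-s^2/2+O(s^3)$. In either case there is a constant $\kappa>0$ with
$$y(R_s)=-\log_2s+\kappa s+O(s^2).\tag{6}$$
If $t\in T$, Step 1 applied to $V_j=(R_{2^{-t-j}})^0$ shows that $2t\in T$. Thus doubling maps the nonempty compact set $T/\mathbb Z$ into itself. By Birkhoff's recurrence theorem, there are $t\in T$ and $k_j\to\infty$ with $2^{k_j}t\to t$ modulo one. Fix them.

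*Step 3: Amplifying the correction term in (6).* Let
$$S:=\{a\in\mathbb R:t+2^la\in T\text{ for all }l\in\mathbb Z\}.$$
Take $a\in S$ and $i\in\mathbb Z$, and put
$$t_j:=t+2^{-k_j}a\in T,\qquad s_j:=2^{-t_j-k_j+i},\qquad V_j:=(R_{s_j})^{0^{k_j}}\in L(W).$$
By (6),
$$y(V_j)=2^{k_j}(k_j-i)+2^{k_j}t+a+\kappa2^{i-t_j}+O(2^{-k_j}).$$
The first term is an integer. In case (a), $m_2(V_j)/m_1(V_j)\le m_2(R_{s_j})/m_1(R_{s_j})\to0$. Step 1 therefore gives
$$t+a+\kappa2^{i-t}\in T.$$
Applying this to $2^la\in S$ and $i+l$, for every $l$, shows that $a+\kappa2^{i-t}\in S$.

Since $0\in S$, induction gives $\kappa2^{-t}q\in S$ for every positive dyadic rational $q$. Hence $T$ contains a dense subset of $[t,\infty)$. Being closed and periodic, it equals $\mathbb R$. ∎

## Appendix C: Proof of Proposition 3

**Lemma 2.** *There is an absolute constant $C$ such that, for all $V\in\mathcal W$ and $j\ge1$,*
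$$1-m_j(V^1)\le C\sqrt j\,(1-m_1(V^1)).$$

*Proof:* For the channel $V$, the measure $\nu(dx):=e^{-x}\Pr(\xi\in dx)$ on $\mathbb R$ is finite and symmetric. By (4) and symmetry,
$$1-m_j(V^1)=\int(1-\tanh^{2j}x)\cosh x\,(\nu*\nu)(dx).\tag{7}$$
Let $q_i:=\nu([i,i+1))$ and $q:=\sum_{i\in\mathbb Z}q_i^2$. By symmetry, $\nu*\nu$ is the image of $\nu\otimes\nu$ under $(x,x')\mapsto x-x'$. Hence, for every integer $l$,
$$(\nu*\nu)([-1,1])\ge q,\qquad(\nu*\nu)([l,l+1])\le\sum_iq_i(q_{i+l}+q_{i+l+1})\le2q.$$
The first bound gives $1-m_1(V^1)\ge q/\cosh1$. The integrand in (7) is at most $\min\{e^{|x|},2je^{-|x|}\}$. The suprema of this function over the intervals $[l,l+1]$ sum to $O(\sqrt j)$, so the second bound gives $1-m_j(V^1)=O(q\sqrt j)$. ∎

Suppose that Proposition 3 fails. By Lemma 1, some non-erasure channel $V_0$ with finitely supported $D$ is a limit of $W^{u_n}$ with $|u_n|\to\infty$. In particular, $W$ is nontrivial.

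Pass to a diagonal subsequence such that, for every $k\ge1$:

- the $k$-th letter from the end of $u_n$ is eventually a constant $a_k$;
- the channels obtained by omitting the last $k$ letters converge to some $V_k$.

Then $V_{k-1}=V_k^{a_k}$, and every $V_k$ is non-erasure.

Let $\sigma(V)$ be the number of support points of $D$ in $(0,1)$. If $d,d'$ are such points for $V$, then $dd'$ is one for $V^0$, and $\tanh(\operatorname{artanh}d+\operatorname{artanh}d')$ is one for $V^1$. A set of $\sigma$ real numbers has at least $2\sigma-1$ pairwise sums. Hence
$$\sigma(V_{k-1})-1\ge2(\sigma(V_k)-1).$$
As $\sigma(V_0)$ is finite, there is $k_0$ with $\sigma(V_k)=1$ for all $k\ge k_0$.

Let $k>k_0$ and let $d$ be the interior support point of $V_k$.

- If $a_k=0$, then $V_k$ has no mass at $1$. Otherwise $V_{k-1}$ would have the two interior points $d$ and $d^2$.
- If $a_k=1$, then $V_k$ has no mass at $0$. Otherwise $V_{k-1}$ would have the two interior points $d$ and $2d/(1+d^2)$. By (1), however, $V_{k-1}$ does have mass at $0$.

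Mass at $0$ is inherited under both transforms. Therefore $a_k=1$ for at most one $k>k_0$. Choose $K>k_0$ with $a_k=0$ for all $k\ge K$. Then $V_K$ is supported on $\{0,d\}$ for some $d\in(0,1)$, and $m_j(V_K)=pd^{2j}$ with $p\in(0,1]$.

After its last $K$ letters are omitted, $u_n$ ends in a run of $k_n\to\infty$ zeros. For large $n$ this run is preceded by a one, since otherwise $V_K$ would be useless. Thus $V_K=\lim_n X_n^{0^{k_n}}$, where each $X_n$ has the form $V^1$. By (2),
$$2^{k_n}(1-m_j(X_n))\to-\ln p-2j\ln d\qquad\text{for every }j.$$
Lemma 2 now yields
$$-\ln p-2j\ln d\le C\sqrt j\,(-\ln p-2\ln d).$$
The left side grows linearly in $j$, which is a contradiction. ∎

## Appendix D: Proof of Proposition 4

We perturb the map $V\mapsto V^u$, find a fixed point away from the trivial channels, and remove the perturbation. Normalizing a recursion in order to capture an unstable fixed point is an idea also used for spatially coupled codes [13].

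*Step 1: A perturbed fixed point.* Since $u$ contains both letters, (3) gives a constant $C$ with
$$Z(V^u)\le CZ(V)^2,\qquad1-Z(V^u)\le C(1-Z(V))^2.$$
Choose $\tau\in(0,1/2)$ with $C\tau\le1/2$, and fix a non-erasure channel $V_*$. For $0<\delta<\tau/2$, define the mixture
$$\Phi_\delta(V):=(1-\delta)V^u+\delta V_*.$$
Then
$$Z(V)=\tau\Rightarrow Z(\Phi_\delta(V))<\tau,\qquad Z(V)=1-\tau\Rightarrow Z(\Phi_\delta(V))>1-\tau.\tag{8}$$

For $t\in[\tau,1-\tau]$, define $P_t(V)$ as follows. If $Z(V)\ge t$, mix $V$ with the perfect channel, giving $V$ the weight $t/Z(V)$. If $Z(V)\le t$, mix it with the useless channel, giving $V$ the weight $(1-t)/(1-Z(V))$. Then $P_t(V)$ is jointly continuous, $Z(P_t(V))=t$, and $P_t(V)=V$ if $Z(V)=t$.

Let $t(V)$ be the point of $[\tau,1-\tau]$ nearest to $2Z(V)-Z(\Phi_\delta(V))$. By the Schauder–Tychonoff theorem, the continuous map $V\mapsto P_{t(V)}(\Phi_\delta(V))$ has a fixed point $V_\delta\in\mathcal W$. It satisfies $Z(V_\delta)=t(V_\delta)$. By (8), this value is neither $\tau$ nor $1-\tau$. It therefore equals $2Z(V_\delta)-Z(\Phi_\delta(V_\delta))$. Hence $Z(\Phi_\delta(V_\delta))=t(V_\delta)$, and
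$$V_\delta=\Phi_\delta(V_\delta).$$
Along a sequence $\delta\to0$, the channels $V_\delta$ converge to some $W$ with $W^u=W$ and $\tau\le Z(W)\le1-\tau$.

*Step 2: The limit is not an erasure channel.* The affine functional
$$\ell(V):=m_1(V)-m_2(V)=\mathbb E[D^2(1-D^2)]$$
is nonnegative and vanishes exactly on erasure channels. By (2), $\ell(V^0)=(m_1(V)+m_2(V))\ell(V)$. By (1),
$$\begin{aligned}
\ell(V^1)&=\mathbb E\sum_\pm\frac{(D_1\pm D_2)^2(1-D_1^2)(1-D_2^2)}{2(1\pm D_1D_2)^3}\\
&\ge\mathbb E\,\frac{(D_1^2+D_2^2)(1-D_1^2)(1-D_2^2)}{(1+D_1D_2)^3}
\ \ge\ 2\ell(V)\,\mathbb E\frac{1-D}{(1+D)^2},
\end{aligned}$$
where a term of conditional probability zero is omitted.

The two factors multiplying $\ell(V)$ are continuous in $V$. At $\mathrm{BEC}(z)$ they equal $g_0'(z)$ and $g_1'(z)$, respectively. Consequently $\ell(V^u)\ge\Lambda(V)\ell(V)$ for a continuous function $\Lambda$ with $\Lambda(\mathrm{BEC}(z))=p_u'(z)$.

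For $z\in(0,1)$, the ratio
$$\frac{g_a'(z)\,z(1-z)}{g_a(z)(1-g_a(z))}$$
equals $2/(2-z)$ for $a=0$ and $2/(1+z)$ for $a=1$. Both exceed one; this is a case of the Moore–Shannon inequality [14]. By the chain rule, $p_u'(\epsilon)>1$ at every fixed point $\epsilon\in(0,1)$ of $p_u$.

If $W$ were an erasure channel, we would thus have $(1-\delta)\Lambda(V_\delta)\ge1$ for small $\delta$ in our sequence. This would give
$$\ell(V_\delta)=(1-\delta)\ell(V_\delta^u)+\delta\ell(V_*)\ge\ell(V_\delta)+\delta\ell(V_*),$$
contradicting $\ell(V_*)>0$. ∎

## Appendix E: Proof of Proposition 5

For a probability measure $Q$ on $\Omega$, let $Q(w)$ be the probability of the prefix $w$. We use the mass distribution principle [15, Ch. 4]: if $Q(w)\le C2^{-s|w|}$ for all $w$, and $f(b)\in A$ for $Q$-almost every $b$, then $A$ has positive $s$-dimensional Hausdorff measure.

By (3), one transform changes $Z$ by at most $1/4$. So if $\min\{Z,1-Z\}$ tends to zero along a path, then $Z$ tends to zero or to one. It follows that
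$$f(b)\in\mathcal U(W)\iff\text{for some }\eta,\ W^{b^n}\in\mathcal K_\eta\text{ infinitely often}.\tag{9}$$

*Nearly trivial channels.* Put $\psi:=\sqrt{Z(1-Z)}\le1/2$, $\eta_0:=10^{-3}$ and $\rho:=1.48$. If $z:=\min\{Z(V),1-Z(V)\}$, then (3) gives $\psi(V^0)+\psi(V^1)\le\sqrt{2z}+2z$. Since $(\sqrt2+2\sqrt{\eta_0})/\sqrt{1-\eta_0}<\rho$, we obtain
$$\psi(V^0)+\psi(V^1)\le\rho\,\psi(V)\qquad\text{for }V\notin\mathcal K_{\eta_0}.\tag{10}$$
Also $I(1-I)\le2\psi^2\le\psi$. Sorting words by their last visit to $\mathcal K_{\eta_0}$ and applying (10) gives
$$\Sigma_n(W):=\sum_{|u|=n}I(W^u)(1-I(W^u))\le\rho^n+\sum_{j=0}^nM_j(W,\eta_0)\,\rho^{n-j}.$$
Hence, for $\theta>\rho$,
$$\liminf_n\theta^{-n}\Sigma_n(W)>0\quad\Longrightarrow\quad\gamma(W)\ge\log_2\theta.\tag{11}$$

By (2) and Jensen's inequality, $\Delta:=I(V)-I(V^0)$ lies in $[0,\Sigma_0(V)]$. Since $\Sigma_0(V)\le1/4$,
$$\Sigma_1(V)=2\Sigma_0(V)-2\Delta^2\ge\tfrac32\Sigma_0(V).$$
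So every nontrivial $W$ satisfies
$$\gamma(W)\ge\log_2(3/2)>\log_2\rho.\tag{12}$$

*(a)* Let $s>\gamma(W)$. For each $\eta$, the series $\sum_nM_n(W,\eta)2^{-sn}$ converges. So the points lying in infinitely many intervals $J_u$ with $W^u\in\mathcal K_\eta$ have zero $s$-dimensional measure. By (9), countably many such sets cover $\mathcal U(W)$.

*(b)* We first note that for each $\eta$ there is an integer $r(\eta)$ with the following property: every $V\in\mathcal K_\eta$ admits a word $w$ with $|w|\le r(\eta)$ and
$$1/4<Z(V^w)<3/4.\tag{13}$$
If $Z(V)\le1/4$, apply zeros until $Z$ exceeds $1/4$. If $Z(V)\ge3/4$, apply ones until it falls below $3/4$. No step can jump over the target interval. The number of steps is bounded because
$$1-Z(V^{0^n})\le(1-\eta^2)^{2^n},\qquad Z(V^{1^n})\le(1-\eta)^{2^n}.$$

Fix $0<s<\inf_{\mathcal C^\circ}\gamma$, and let $V$ belong to the compact set $\mathcal K:=\mathcal C\cap\mathcal K_{1/4}$. Choose $\eta$ and $n\ge1$ with $M_n(V,\eta)\ge2^{s(n+r(\eta))}$. Extend each counted word by at most $r(\eta)$ letters so that (13) holds. The result is a finite prefix-free set $F(V)$ of nonempty words with
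$$\sum_{w\in F(V)}2^{-s|w|}\ge1.$$
Condition (13) is open, so the same set works in a neighborhood of $V$. By compactness, we may choose the sets $F(V)$ so that all their words have length at most some $L$.

Given $W\in\mathcal C^\circ$, first apply a fixed word leading into $\mathcal K$. From the current channel $V$, choose $w\in F(V)$ with probability proportional to $2^{-s|w|}$, move to $V^w\in\mathcal K$, and repeat. Each choice has probability at most $2^{-s|w|}$. The sets are prefix-free and the word lengths are bounded, so the resulting law satisfies $Q(w)\le C2^{-s|w|}$ for all $w$.

By (9), every resulting sequence is mapped into $\mathcal U(W)$. Thus $\dim\mathcal U(W)\ge s$. Together with (a), this proves (b).

*(c)* We adapt Furstenberg's method of selecting a microset of maximal dimension [10]. The weight $\psi$ prevents the selected channels from becoming trivial.

Write $\Gamma=\Gamma(\mathcal C)$. By (12), we can fix $\log_2\rho<s<s'<\Gamma$. Fix also $k\ge1$. There is $\eta$ such that, for arbitrarily large $n$, some $W\in\mathcal C^\circ$ has $M_n(W,\eta)\ge2^{s'n}$.

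For $|v|\le n$, let $N(v)$ be the number of counted words with prefix $v$. Choose $v$ to maximize
$$H(v):=\frac{N(v)\,2^{s|v|}}{\psi(W^v)}.$$
Comparison with the empty word gives $H(v)\ge2^{s'n}$.

Suppose that $|v|>n-k$. Then $N(v)\le2^k$. Moreover $W^v\in\mathcal K_{2^{-k}\eta}$, because $N(v)>0$ and each transform at most doubles $\min\{Z,1-Z\}$. This gives $H(v)\le C(k,\eta)2^{sn}$, which is impossible for large $n$. So we may assume that $|v|\le n-k$.

Put $V:=W^v$. Choose a probability measure with $Q(w)=N(vw)/N(v)$ for $|w|\le k$. Maximality of $H(v)$ gives
$$Q(w)\le2^{-s|w|}\,\frac{\psi(V^w)}{\psi(V)}\qquad\text{for }|w|\le k.\tag{14}$$
Summing over $|w|=1$ yields $\psi(V^0)+\psi(V^1)\ge2^s\psi(V)>\rho\psi(V)$. By (10), $V\in\mathcal K_{\eta_0}$.

Now let $s\uparrow\Gamma$ and $k\to\infty$. A subsequence of the pairs $(V,Q)$ converges to a pair $(W_*,Q_*)$ with $W_*\in\mathcal C\cap\mathcal K_{\eta_0}$. By (14),
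$$Q_*(w)\le2^{-\Gamma|w|}\,\frac{\psi(W_*^w)}{\psi(W_*)}\qquad\text{for all }w.\tag{15}$$
By (10) and (15), the $Q_*$-probability of avoiding $\mathcal K_{\eta_0}$ at all times $j,\dots,n$ is at most
$$2^{-\Gamma n}\,2^j\rho^{n-j}/\psi(W_*).$$
For fixed $j$, this tends to zero as $n\to\infty$. So $Q_*$-almost every path visits $\mathcal K_{\eta_0}$ infinitely often, and by (9) it is mapped into $\mathcal U(W_*)$.

By (15) and the mass distribution principle, $\mathcal U(W_*)$ has positive $\Gamma$-dimensional measure. Since $\dim\mathcal U(W)\le\gamma(W)\le\Gamma$ for all $W\in\mathcal C^\circ$, part (c) follows. ∎

## Appendix F: Proof of Corollary 2

We use two published estimates for symmetric channels. Finitely supported laws are dense in $\mathcal W$, so both extend to all of $\mathcal W$ by continuity.

1. Goli, Hassani and Urbanke [6, Lemma 6, Remark 5 and Table I, with $m=8$] show that
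$$2^{-n}\Sigma_n(W)\ge0.8227^{\,n-8}f_8(1-I(W))\qquad\text{for }n\ge8,$$
where $f_8$ is a polynomial that is positive on $(0,1)$.

2. Mondelli, Hassani and Urbanke [7, proof of Theorem 2] construct a continuous function $h:[0,1]\to[0,1]$, positive on $(0,1)$, such that
$$h(Z(V^0))+h(Z(V^1))\le2^{1-1/4.714}\,h(Z(V)).$$
For erasure channels, they obtain such a function with $3.639$ in place of $4.714$.

The first estimate and (11) give $\gamma(W)\ge\log_2 1.6454>0.718$ for every nontrivial $W$. By Proposition 5(b) with $\mathcal C=\mathcal W$, the same bound holds for $\dim\mathcal U(W)$. Any interval $J$ contains some $J_u$, and by (5), $\mathcal U(W)\cap J_u$ is a scaled copy of $\mathcal U(W^u)$. This proves the lower bound.

Iterating the second estimate gives
$$M_n(W,\eta)\le\frac{2^{n(1-1/4.714)}}{\min_{[\eta,1-\eta]}h}.$$
Hence $\gamma(W)\le1-1/4.714<0.788$. For erasure channels, likewise, $\gamma(W)\le1-1/3.639<0.726$. Proposition 5(a) completes the proof. ∎
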